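# Optimal Stall Time in Parallel Disk Systems Using One Extra Cache Location per Disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline integrated prefetching and caching with $D$ parallel disks. We give a combinatorial algorithm that uses $D$ extra cache locations and whose stall time is at most the optimum for the original cache. It runs in time $O(n\log^2 n)$ on $n$ requests, for every $D$. This guarantee previously required $2(D-1)$ extra locations and linear programming. A linear number of extra locations is unavoidable unless P = NP: for every fixed $D\ge2$, with cache size and fetch time in the input, it is NP-hard to reach the optimum with $\lfloor (D-2)/4\rfloor$ extra locations. For a single disk and no extra location, we compute an optimal schedule in time $O(n^2\log^2n)$, or in randomized time $n^{1+o(1)}$.

## 1 Introduction

A processor that needs a block from disk may have to wait a long time for it. It can avoid the wait by keeping the block in cache after an earlier use, or by loading it ahead of time. Both remedies consume the same cache locations, so they have to be planned together. Cao et al. [7] and Kimbrel and Karlin [16] formalized this task as *Integrated Prefetching and Caching* (IPC).

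In their model a request sequence $\sigma(1),\dots,\sigma(n)$ is known in advance. Each request names a read-only block that resides on exactly one of $D$ disks. The cache has $k$ locations and initially holds a set $C_0$ of at most $k$ blocks, possibly none. Requests are served in order, in one time unit each, and a block must be in cache while it is served.

A fetch keeps the block's disk busy for $F\in\mathbb N$ time units and claims a cache location from the moment it starts. The disks work in parallel with each other and with the processor. The *stall time* is the total time that the processor spends waiting. We call a schedule with $K$ locations a *$K$-schedule* and write OPT for the minimum stall time of a $k$-schedule. An algorithm *uses $e$ extra locations* if it outputs a $(k+e)$-schedule.

For one disk, Albers, Garg and Leonardi [3] computed optimal schedules by linear programming. Albers and Witt [4] gave a combinatorial algorithm with running time $O^*(n^{18})$. Dürr and Hurand [11] improved this to $O(n^3\log n)$, and to $O(n^3)$ if $F=O(n)$.

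For parallel disks, a $D$-approximation with $D-1$ extra locations was given in [3]. With the same memory, Albers and Witt [4] obtained the factor $2D/z$ in time exponential in $z$. Albers and Büttner [2] then reached stall time at most OPT with $2(D-1)$ extra locations, by synchronizing the disks and rounding a linear program. Ambühl and Weber [5] proved that the problem without extra locations is APX-hard. We are not aware of an earlier hardness result for a fixed number of disks or with extra locations.

Our main result, proved in Sec. 3, is that **$D$ extra locations suffice to reach stall time at most OPT, in time $O(n\log^2n)$**. Running times count arithmetic operations, and this bound is independent of $D$, $F$ and $k$. Compared with [4], one more location replaces the factor $2D/z$ by 1 and removes the exponential running time. Compared with [2], we save $D-2$ locations and need no linear program. For $D=2$ the gain over [2] is in running time only.

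In Sec. 4 we prove that, for every fixed $D\ge2$, reaching OPT with $\lfloor(D-2)/4\rfloor$ extra locations is NP-hard. In particular, IPC is NP-hard for two disks. Thus, unless P = NP, the number of extra locations needed to reach OPT in polynomial time is $\Theta(D)$. We do not determine the exact number, and we leave open whether $D-1$ suffice.

Both results rest on a feasibility criterion, which we develop in Sec. 2. There we also obtain the faster exact algorithms for one disk.

Several of our tools come from earlier work. Separating the times of the fetches from their contents is due to Dürr and Hurand [11], and our criterion extends their interval inequalities to several disks. Scheduling backwards in time goes back to [16]. Kallahalla and Varman [15] and Hutchinson, Sanders and Vitter [14] used it to minimize the number of parallel I/O steps. Paying for synchronization with cache locations is the idea of [2]. Our observation is that the fetch times can be fixed without looking at the input, so that nothing remains to be rounded.

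## 2 Modeling IPC by Skeletons

All times are integers, since rounding down the times of a schedule keeps it feasible. We allow evictions at any time, since an eviction can always be postponed until a fetch requires it. Blocks that are never requested are ignored. If request $i$ is served in $[t_i,t_i+1)$, the stall time is $t_n+1-n$.

### 2.1 The Feasibility Criterion

**Definition 1.** A *skeleton* consists of service times $0\le t_1<\dots<t_n$ and, for each disk, a set of disjoint *slots* $[s,s+F)$ with $s\ge0$.

Put $t_{-1}=t_0=-1$. For $0\le i\le j\le n$, let $N_d(i,j)$ be the number of slots of disk $d$ with $t_i<s$ and $s+F\le t_j$. For $i\ge1$, let $a_d(i,j)$ be the number of distinct blocks of disk $d$ among $\sigma(i),\dots,\sigma(j)$. Let $a_d(0,j)$ be the number of distinct blocks of disk $d$ among $\sigma(1),\dots,\sigma(j)$ that are not in $C_0$. Define
$$q_d(i)=\max_{i\le j\le n}\bigl(a_d(i,j)-N_d(i,j)\bigr)\ge 0 .$$
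The criterion consists of the conditions
$$\sum_d q_d(i)\le K\qquad(1\le i\le n),\tag{1}$$
$$q_d(0)=0\qquad(1\le d\le D).\tag{2}$$

**Lemma 2.** *The service times and fetches of any $K$-schedule satisfy (1) and (2). Conversely, if a skeleton satisfies (1) and (2), there is a $K$-schedule with the same service times.*

*Proof.* Consider a schedule and a block of disk $d$ among $\sigma(i),\dots,\sigma(j)$. Either it holds a location while request $i$ is served, or it is loaded by one of the fetches counted by $N_d(i,j)$. So at least $q_d(i)$ blocks of disk $d$ hold a location at that time, which gives (1). Condition (2) holds because blocks outside $C_0$ must be fetched.

For the converse, let $p(j)$ be the previous request to the block $\sigma(j)$. If there is none, let $p(j)=0$ if $\sigma(j)\in C_0$, and $p(j)=-1$ otherwise. A slot $[s,s+F)$ *fits* request $j$ if it belongs to the disk of $\sigma(j)$, $t_{p(j)}<s$, and $s+F\le t_j$. We use the following *backward rule*.

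> Go through the slots that end by $t_n$, from last to first. Among the requests that the current slot fits and that have no slot yet, give it to one with smallest $p(j)$, if there is any.

For $0\le i\le n$, let $J_d(i)$ be the set of requests $j$ to disk $d$ with $p(j)<i\le j$. Exactly $a_d(i,j)$ of its members are at most $j$. Let $Q_d(i)$ consist of the members that do not receive a slot starting after $t_i$. We claim that, for every skeleton,
$$|Q_d(i)|=q_d(i).\tag{3}$$
At most $N_d(i,j)$ of the members up to $j$ receive such a slot, so $|Q_d(i)|\ge q_d(i)$.

For the other inequality, let $[s,s+F)$ be the first slot of disk $d$ that starts after $t_i$ and is not given to a member of $J_d(i)$. Put $s=\infty$ if there is none. Let $j\ge i$ be the last index with $t_j<s+F$. This slot fits every member greater than $j$. Any non-member $j'$ that it fits has $p(j')\ge i$ and thus lower priority. Hence all members greater than $j$ have received later slots. The slots counted by $N_d(i,j)$ start before $s$, so they go to members, and these members are at most $j$. Therefore $|Q_d(i)|\le a_d(i,j)-N_d(i,j)$, which proves (3).

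We now build the schedule. If request $j$ has a slot, its block is fetched in that slot, after being evicted at time $t_{p(j)}+1$ if $p(j)\ge0$. If $j$ has no slot, then $p(j)\ge0$ by (2) and (3), and the block stays in cache until $j$ is served. Every block is evicted after its last request.

The blocks holding a location during the service of request $i$ are those requested by the members of the sets $Q_d(i)$. By (1) and (3) there are at most $K$ of them. A block that holds a location during a stall also holds it during the next service, so the bound is valid at all times. □

### 2.2 A Sparse Network for a Single Disk

Let $D=1$ and drop the index $d$. We start from essentially the linear program of Dürr and Hurand [11]. Variables $u_i$ and $v_i$ count the fetches started and completed, respectively, by time $t_i$, and $u_0=v_0=0$. We minimize $Fv_n-\sum_{i=1}^n(u_i-v_i)$ subject to
$$u_{i-1}\le u_i,\quad v_{i-1}\le v_i,\quad a(0,i)\le v_i\le u_i\le v_i+1,\quad u_i\le v_{\min\{i+F,n\}}\qquad(1\le i\le n),\tag{4}$$
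$$v_j-u_i\ge a(i,j)-k\qquad(1\le i\le j\le n\text{ with }a(i,j)>k).\tag{5}$$

Since $N(i,j)=\max\{0,v_j-u_i\}$, a schedule whose fetches end by $t_n$ yields a feasible solution. Its value is the stall time during which the disk is busy.

Conversely, in an integral solution the pairs $(v_i,u_i)$ move monotonically along $(0,0),(0,1),(1,1),(1,2),\dots$, and at most $F$ requests have the pair $(h-1,h)$. Serve these requests within the $h$-th slot and stall for the rest of that slot. Serve the requests with pair $(h,h)$ between slots $h$ and $h+1$. This skeleton satisfies (1) and (2) for $K=k$, and its stall time is the value of the solution.

The bottleneck is the quadratic number of constraints (5). We remove it by path copying, a standard device from persistent data structures [9].

**Lemma 3.** *Using $O(n\log n)$ auxiliary variables, (5) can be replaced by $O(n\log n)$ constraints of the form $y-y'\ge c$, with integers $|c|=O(n)$. They can be constructed in time $O(n\log n)$.*

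*Proof.* Take a balanced binary tree with leaves $1,\dots,n$. The *cover* of an interval of leaves is the set of maximal nodes all of whose leaves lie in the interval. A cover and its ancestors comprise $O(\log n)$ nodes.

Let $c_j(\nu)$ count the requests $h\le j$ for which node $\nu$ is in the cover of $\{i\ge1:p(h)<i\le h\}$. For $i\le j$, the sum of $c_j$ along the path from the root to leaf $i$ is $a(i,j)$. Define $Y_j(i)=c_j(i)+u_i$ for a leaf $i$, and
$$Y_j(\nu)=c_j(\nu)+\max\{Y_j(\nu'),Y_j(\nu'')\}$$
for a node $\nu$ with children $\nu'$ and $\nu''$.

For $j=0$ we introduce a variable for every node. In passing from $j-1$ to $j$, only one cover and its ancestors are affected, and only these nodes get new variables. For each new variable we write its definition as one or two constraints with "$\ge$". Every variable is then at least its true value, and the true values satisfy these constraints.

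For fixed $j$, the indices $i$ in (5) form a prefix of the leaves, and all these prefixes are found with a sliding window. For each node $\nu$ in the cover of the prefix we require
$$v_j+k\ge Y_j(\nu)+\sum_\mu c_j(\mu),$$
where $\mu$ ranges over the proper ancestors of $\nu$. These requirements can be met if and only if (5) holds. □

**Theorem 4.** *For a single disk, an optimal $k$-schedule can be computed by a combinatorial algorithm in time $O(n^2\log^2n)$. A randomized algorithm computes one with high probability in time $n^{1+o(1)}$.*

*Proof.* We have $0\le\sum_i(u_i-v_i)\le n$. So if $F>n+1$, replacing $F$ by $n+1$ in the objective does not change the optimal integral solutions.

By Lemma 3, with $u_0$ as reference variable, the program consists of $O(n\log n)$ difference constraints. It is therefore the dual of an uncapacitated min-cost flow problem with $O(n\log n)$ vertices and edges and total supply $O(n)$. The solution $u_i=v_i=i$ gives feasible initial potentials. The successive shortest path algorithm [1, Ch. 9] then finds optimal integral potentials with $O(n)$ runs of Dijkstra's algorithm, each taking time $O(n\log^2n)$.

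Alternatively, a min-cost flow on $m$ edges with polynomially bounded integral data can be found with high probability in time $m^{1+o(1)}$ [8]. Optimal potentials are shortest path distances in the residual network. These can be computed in randomized near-linear time even with negative lengths [6].

Comparison with the initial solution shows that $v_n\le 2n$ at the optimum. So the backward rule, run with a priority queue, produces the schedule in time $O(n\log n)$. □

## 3 Achieving the Optimal Stall Time

We return to an arbitrary number $D$ of disks and put $K=k+D$. We first fix the slots and then choose the service times greedily.

### 3.1 Periodic Skeletons

A skeleton is *periodic* if every disk has the slots $[hF,(h+1)F)$ for $h=0,1,2,\dots$. In this case $N_d(i,j)$ equals
$$N(i,j)=\max\bigl\{0,\ \lfloor t_j/F\rfloor-\lceil(t_i+1)/F\rceil\bigr\}.\tag{6}$$
We call service times *admissible* if their periodic skeleton satisfies (1) and (2) for $K=k+D$.

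**Lemma 5.** *The service times of every $k$-schedule are admissible.*

*Proof.* A period of length $\ell$ contains at most $\lfloor\ell/F\rfloor$ fetches of any one disk. It contains at least $\lfloor\ell/F\rfloor-1$ periodic slots, and exactly $\lfloor\ell/F\rfloor$ if it begins at time 0. So replacing the fetches by the periodic slots raises each $q_d(i)$ by at most 1 and does not raise $q_d(0)$. The claim follows from Lemma 2. □

Let $T^*$ be the smallest value of $t_n$ over all admissible service times. By Lemma 5,
$$T^*+1-n\le\mathrm{OPT}\le nF.\tag{7}$$

**Lemma 6.** *We have $T^*=hF+r$ with $0\le h\le2n$ and $0\le r<\min\{n,F\}$.*

*Proof.* Take admissible times with $t_n=T^*$, and let $t_i,\dots,t_n$ be the longest final run of consecutive integers. Suppose that none of them is divisible by $F$. Then we can lower all of them by 1, and by (6) no value of $N$ decreases. This contradicts the minimality of $T^*$. Hence $T^*\bmod F<n$. The bound on $h$ follows from (7). □

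### 3.2 Choosing the Service Times

Condition (1) for index $i$ depends only on $t_i,\dots,t_n$. We can therefore test a deadline $T\ge0$ by the following procedure, *Backward*$(T)$.

> $t_n:=T$
>
> **for** $i=n-1,\dots,1$: let $t_i$ be the largest integer in $[0,t_{i+1}-1]$ for which (1) holds at index $i$, and reject if there is none
>
> accept if (2) holds, and reject otherwise

**Lemma 7.** *Backward$(T)$ accepts if and only if $T\ge T^*$. If it accepts, its service times are admissible.*

*Proof.* Condition (1) is trivial for $i=n$. So accepted times are admissible, which implies $T\ge T^*$.

Conversely, let $t'_1,\dots,t'_n$ be admissible with $t'_n\le T$. We show by downward induction that $t_i$ exists and $t_i\ge t'_i$. By the induction hypothesis, $t'_i$ lies in $[0,t_{i+1}-1]$. By (6), $N(i,j)$ is nondecreasing in $t_j$. Hence (1) holds at index $i$ for the times $t'_i,t_{i+1},\dots,t_n$, and so $t_i\ge t'_i$. The same monotonicity gives (2). □

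**Lemma 8.** *Backward$(T)$ can be executed in time $O(n\log n)$, including the construction of the schedule.*

*Proof.* We run the backward rule of Lemma 2 alongside the procedure. A *round* consists of the $D$ slots with a common start. Once $t_{i+1}$ is fixed, all rounds starting after $t_{i+1}$ have been processed, and we store the sets $Q_d(i+1)$.

Consider a round with start $s$, where $t_i<s\le t_{i+1}$. The requests without a slot that it fits are exactly the stored requests $j$ with $t_j\ge s+F$. This does not depend on the exact values of $t_1,\dots,t_i$. So we can process the round at once and remove from the store the requests that receive a slot.

After all such rounds, the sets $Q_d(i)$ arise by adding request $i$ and removing the request $j$ with $p(j)=i$, if it is stored. By (3), a counter tells us whether (1) holds at index $i$.

We first try $t_i=t_{i+1}-1$. As long as (1) fails, we lower $t_i$ to $F\lfloor t_i/F\rfloor-1$ and process one more round. By (6), the skipped values would fail as well. We reject if $t_i$ becomes negative. After fixing $t_1$, we continue with the rounds down to time 0, or until the store is empty, and test (2) by means of (3).

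A stored request $j$ waits in a list until we reach a round that ends by $t_j$. It then enters a priority queue for its disk, with key $p(j)$. We also keep a list of the nonempty queues. A round thus costs constant time, plus $O(\log n)$ for each request that enters or leaves a queue.

For a fixed $i$, every round but the first ends by $t_{i+1}$ and is processed while the store is nonempty. It therefore gives a slot to some request. So there are $O(n)$ rounds in total. □

We can now state the main result.

**Theorem 9.** *For every input of IPC with $n$ requests and $D$ disks, a schedule with stall time at most $\mathrm{OPT}$ that uses at most $D$ extra cache locations can be computed by a combinatorial algorithm in time $O(n\log^2n)$.*

*Proof.* The $O(n^2)$ candidates of Lemma 6 are ordered lexicographically by $(h,r)$. By Lemma 7, a binary search over them finds $T^*$ with $O(\log n)$ calls of *Backward*. Each call takes time $O(n\log n)$ by Lemma 8. By Lemma 2, the call for $T^*$ yields a $(k+D)$-schedule. Its stall time is at most OPT by (7). □

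## 4 A Linear Number of Extra Locations Is Necessary

Fix $D\ge2$, and let $g=\lfloor D/2\rfloor$ and $e=\lfloor(D-2)/4\rfloor$. Then $2e<g$. We reduce from vertex cover in planar graphs, which is NP-complete [13].

We use $g$ *long* disks and $g$ *short* disks. If $D$ is odd, the last disk holds no blocks and is ignored. A vertex of the cover will correspond to a brief stall, which gives each short disk time for one more fetch. An edge will correspond to two overlapping periods, in at least one of which each long disk must lose a fetch.

### 4.1 Laying Out the Graph

Let a planar graph $G$ and a bound $\kappa_0$ with $1\le\kappa_0\le|V(G)|$ be given. We use the known subdivision of a planar graph into levels (see [10]). Compute a crossing-free straight-line drawing on a grid of polynomial size [12], and shear it so that the vertices have distinct heights. Draw a horizontal line through every vertex, and one more between any two consecutive such lines. These lines are the *levels*, numbered from the top.

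Subdivide each edge wherever it crosses a level. The vertices and subdivision points are called *nodes*. The pieces of the edges are called *links*, and each leads from one level to the next. Every edge of $G$ has an odd number of subdivision points, and we declare one of them *double*. All other nodes are *simple*.

We define a graph $G'$ as follows. A simple node $v$ gives one vertex $v^-=v^+$. A double node $v$ gives two adjacent vertices $v^-$ and $v^+$. A link from $u$ to $v$ gives the edge $u^+v^-$.

Thus $G'$ arises from $G$ by inserting an even number of vertices into each edge. Inserting two vertices into an edge raises the vertex cover number by exactly one. So $G$ has a cover of size at most $\kappa_0$ if and only if $G'$ has one of size at most
$$\kappa=\kappa_0+\tfrac12\bigl(|V(G')|-|V(G)|\bigr).$$

Each node has a list of *events*, in the following order.

- A simple node has an *entry*, an *arrival* for each incoming link, a *departure* for each outgoing link, and an *exit*. Links are taken from left to right.
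- A double node has an *entry*, an *arrival*, a *middle*, an *early exit*, a *departure*, and an *exit*.

On each level we concatenate these lists from left to right. We place the events in columns $1,\dots,w$ so that the columns increase along each level, and so that two events share a column exactly if they are the departure and the arrival of one link. This can be done level by level. Since links do not cross, the arrivals of a level come in the same order as their departures, and we insert new columns for its other events.

The event in column $c$ of level $h$ gets the number $(h-1)w+c$. Let $m=(h^*+1)w$, where $h^*$ is the number of levels. All unused numbers in $\{1,\dots,m+w\}$ are events called *fillers*. We number the nodes $1,\dots,r$ in the order of their events.

Entries, departures and middles are called *checks*. If $x$ is a departure, then $x+w$ is the arrival of the same link. For every other check $x$, the event $x+w$ is a filler.

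For a check $x$, let $\tau(x)$ be the exit of its node. The one exception is the entry of a double node, for which $\tau(x)$ is the early exit. Any other event $x\le m$ takes the value of $\tau$ at the next check, or $m$ if there is none. Then $\tau$ is nondecreasing and $x\le\tau(x)\le m$. For $x\le m$ put
$$\tau_d(x)=\begin{cases}x+w&\text{if $d$ is long,}\\ \tau(x)&\text{if $d$ is short,}\end{cases}\qquad \lambda_x=\begin{cases}0&\text{if $x$ is a middle,}\\ g&\text{if $x$ is another check,}\\4g&\text{otherwise.}\end{cases}$$

### 4.2 The Request Sequence

Every event becomes a burst of requests, with time for about $H$ fetches between consecutive bursts. We choose the blocks so that the disks can afford to lose $\lambda_x$ fetches in total, where disk $d$ counts its losses between bursts $x$ and $\tau_d(x)$.

Let $R=g(2m+4)$ and $H=2mR+2$. For $x\le m$ let $\rho_x=2g(\tau(x)-x+1)+\lambda_x$, so that $0\le\rho_x\le R$. Define
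$$f_1=\dots=f_{w+1}=mR,\qquad f_{x+w+1}=f_x+\rho_x-\rho_{x+1}\quad(1\le x<m).$$
Then $0\le f_y\le H-2$ for all $y$, and the sum $\rho_x+f_x+\dots+f_{x+w}$ has the same value $\Phi$ for all $x\le m$. The cache is initially empty and has size
$$k=1+g(w+3)H+\Phi .$$

For $1\le y\le m+w$, *burst* $y$ requests each of the following blocks once.

- Each long disk has $w+1$ disjoint sets of $2H$ blocks, and burst $y$ requests set number $y\bmod(w+1)$. On the first long disk it also requests $f_y$ blocks that occur nowhere else.
- On each short disk it requests $H+2$ blocks, chosen as follows. Whenever some $x$ has $\tau(x)<y$, take the largest such $x$ and let four blocks occur in bursts $x$ and $y$ and nowhere else. This puts at most $4(m+w)\le H$ blocks of the disk into any burst. All remaining blocks occur only once.

We pad each burst to length $L=3DH$ with requests to a *dummy* block on the first long disk. Let $\bar a_d(x,y)$ be the number of distinct blocks of disk $d$ in bursts $x,\dots,y$, not counting the dummy. For $x\le m$ and $y>x$, the construction and the monotonicity of $\tau$ give
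$$\bar a_d(x,y)-\bar a_d(x,y-1)\ \begin{cases}\ge H+2&\text{if }y\le\tau_d(x),\\ \le H-2&\text{if }y>\tau_d(x).\end{cases}\tag{8}$$
Moreover,
$$1+\sum_d\Bigl(\bar a_d(x,\tau_d(x))-(\tau_d(x)-x)H\Bigr)+\lambda_x=k.\tag{9}$$
Indeed, each long disk contributes $(w+2)H$ to the sum, and the first one contributes a further $f_x+\dots+f_{x+w}$. Each short disk contributes $H+2(\tau(x)-x+1)$.

It remains to fix the timing. Let
$$U=2L(\kappa+2),\qquad S=\kappa U,\qquad\alpha_v=4Sv,\qquad F=4S(r+2).$$
Each event $x$ gets an *offset* $o_x$. In the table, $v$ is the node of $x$.

| event | check | exit or early exit | arrival | filler |
|---|---|---|---|---|
| $o_x$ | $\alpha_v-L$ | $\alpha_v-U$ | $\alpha_v-2S$ | $4S(r+1)$ |

Note that $o_x\ge0$ and $o_x+L+S<F$.

Let $Z$ be the total number of blocks. The sequence $\sigma$ consists of bursts $1,\dots,m$, each preceded by a nonempty run of dummy requests. We choose the lengths of these runs so that burst $x$ begins at time $(Z+xH)F+o_x$, provided that the first request is served at time $F$ and no further stall occurs. The instance has polynomial size.

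### 4.3 Covers and Schedules

**Lemma 10.** *If $G'$ has a vertex cover $C$ with $|C|\le\kappa$, then $\mathrm{OPT}\le F+S$.*

*Proof.* We describe a skeleton. The first request is served at time $F$. For each node $v$ with $v^+\in C$ we stall $U$ units immediately before its exit burst. For each double node $v$ with $v^-\in C$ we stall $U$ units immediately before its early exit burst. Let $\delta(x)\le S$ be the resulting delay of burst $x$. For the analysis we imagine that bursts $m+1,\dots,m+w$ follow, timed by the same rule.

Each disk has $Z$ consecutive slots starting at time 0. For each event $y$ it also has $H$ consecutive slots starting at time $(Z+yH)F+P(y)$. The *phase* $P$ is a nondecreasing function with values in $[0,F)$, so the slots are disjoint. It depends on the type of the disk and is specified below.

For $x<y$, the number of slots between the end of burst $x$ and the beginning of burst $y$ is
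$$\bar N_d(x,y)=(y-x)H-\bigl[P(x)<o_x+\delta(x)+L\bigr]-\bigl[P(y-1)>o_y+\delta(y)\bigr],\tag{10}$$
where a bracket is 1 if its condition holds and 0 otherwise. We call the two brackets the *start loss* at $x$ and the *end loss* at $y$. Put $\bar N_d(x,x)=0$. The *loss* of disk $d$ for event $x$ is $(\tau_d(x)-x)H-\bar N_d(x,\tau_d(x))$.

*Long disks.* The phase is initially $S$. If $v^-\in C$ and $v$ has an arrival, the phase rises to $\alpha_v+S$ at the last arrival of $v$. Otherwise it does so at the entry of $v$.

There is no start loss at a departure or a middle, and no end loss at a filler. If $v^-\notin C$, there is no start loss at the entry of $v$. If $v^-\in C$, there is no end loss at an arrival $y$ of $v$, because $P(y-1)=\alpha_v-3S$.

*Short disks.* The phase is initially 0. At the entry $x$ of node $v$ it rises to $\beta=\alpha_v+\delta(x)$. If $v$ is double and both of its vertices are in $C$, it rises to $\beta+U$ at the early exit.

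Consider times modulo $F$. At a simple node, every check burst ends at $\beta$. The exit burst begins at $\beta$ if the vertex is in $C$, and at $\beta-U$ otherwise. At a double node, the entry and middle bursts end at $\beta$, and there are three cases.

| in $C$ | early exit begins | departure ends | exit begins | phase from early exit on |
|---|---|---|---|---|
| only $v^-$ | $\beta$ | $\beta+U$ | $\beta$ | $\beta$ |
| only $v^+$ | $\beta-U$ | $\beta$ | $\beta$ | $\beta$ |
| both | $\beta$ | $\beta+U$ | $\beta+U$ | $\beta+U$ |

So at every node $v$, a short disk has loss $[v^-\notin C]$ for the entry, $[v^+\notin C]$ for a departure, and 0 for a middle.

*Total loss.* We claim that the losses of all disks for an event $x\le m$ sum to at most $\lambda_x$.

- For a middle, all losses are 0.
- For the entry of $v$, a long and a short disk together lose at most $[v^-\in C]+[v^-\notin C]=1$.
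- For the departure of a link from $u$ to $v$, they together lose at most $[v^-\notin C]+[u^+\notin C]\le1$, since $C$ is a cover.
- For any other event, each of the $2g$ disks loses at most 2.

By (10), each difference $\bar N_d(x,y)-\bar N_d(x,y-1)$ lies between $H-2$ and $H+1$. Hence, by (8), $\bar a_d(x,y)-\bar N_d(x,y)$ attains its maximum at $y=\tau_d(x)$. The claim and (9) now give
$$1+\sum_d\max_{y\ge x}\bigl(\bar a_d(x,y)-\bar N_d(x,y)\bigr)\le k.\tag{11}$$

Let request $i$ lie in burst $x$ or in the dummy run before it. For $j\ge i$, either all of $\sigma(i),\dots,\sigma(j)$ are dummy requests, or some burst $y\ge x$ is the last one that begins at or before request $j$. In the second case $N_d(i,j)\ge\bar N_d(x,y)$, and apart from the dummy, $a_d(i,j)$ counts at most $\bar a_d(x,y)$ blocks. So (11) implies (1) for $K=k$.

Condition (2) holds because one slot precedes the first request and $Z$ slots precede the first burst. Lemma 2 completes the proof. □

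**Lemma 11.** *If some $(k+e)$-schedule has stall time at most $F+S$, then $G'$ has a vertex cover of size at most $\kappa$.*

*Proof.* The schedule stalls at least $F$ units before the first request, and hence at most $S$ units afterwards. For $x<y\le m$, let $W(x,y)$ be the period from the beginning of burst $x$ to the end of burst $y$. Let $z(x,y)\le S$ be the stall time in this period. Its length is $(y-x)HF+\Delta(x,y)$, where
$$\Delta(x,y)=o_y-o_x+L+z(x,y)<F .$$
Let $\ell_d(x,y)$ be $(y-x)H$ minus the number of fetches of disk $d$ contained in $W(x,y)$. Then $\ell_d(x,y)\ge0$, and $\ell_d(x,y)\ge1$ if $\Delta(x,y)<0$.

Let $x$ be a check. Apply (1), with $K=k+e$, to the first request of burst $x$. For disk $d$, take $j$ to be the last request of burst $\tau_d(x)$. The dummy is requested in between, so (9) yields
$$\sum_d\ell_d(x,\tau_d(x))\le\lambda_x+e.\tag{12}$$

Call $x$ *paid* if $z(x,\tau(x))\ge U-2L$. If $x$ is unpaid, then $\Delta(x,\tau(x))<0$, and the short disks contribute at least $g$ to (12). Since $g>e$, every middle is paid. For an unpaid entry or departure $x$ we obtain
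$$\sum_{d\text{ long}}\ell_d(x,x+w)\le e.\tag{13}$$

We define a set $C$ of vertices of $G'$. It contains the vertex of a simple node if one of the node's checks is paid. For a double node $v$, it contains $v^-$ if the entry is paid, and $v^+$ if the departure is paid. If neither is paid, it contains $v^-$ on account of the paid middle.

Each vertex of $C$ is thereby charged to the period $W(x,\tau(x))$ of one paid check $x$, and these periods are disjoint. Hence
$$|C|\le \frac{\kappa U}{U-2L}=\frac{\kappa(\kappa+2)}{\kappa+1}<\kappa+1 .$$

The edges $v^-v^+$ of the double nodes are covered by construction. Suppose that the edge of a link from $u$ to $v$ is not covered. Then the departure $x$ of this link and the entry $x'$ of $v$ are both unpaid. The entry lies on the level after $x$ and precedes the arrival $x+w$, so $x<x'<x+w<x'+w$.

The periods $W(x,x+w)$ and $W(x',x'+w)$ have union $W(x,x'+w)$ and intersection $W(x',x+w)$. A fetch contained in one of them is contained in the union, and a fetch contained in both is contained in the intersection. Therefore
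$$\ell_d(x,x+w)+\ell_d(x',x'+w)\ \ge\ \ell_d(x,x'+w)+\ell_d(x',x+w)\ \ge\ 1 ,$$
where the last step uses $\Delta(x',x+w)\le-2S+2L+S<0$. Summing over the long disks and applying (13) to $x$ and $x'$ gives $g\le2e$, a contradiction. □

By Lemmas 10 and 11, a cover of size at most $\kappa$ implies $\mathrm{OPT}\le F+S$. If there is no such cover, every $(k+e)$-schedule stalls more than $F+S$ units. This proves our last theorem.

**Theorem 12.** *Fix $D\ge2$ and let $e=\lfloor(D-2)/4\rfloor$. Given an input of IPC with $D$ disks, in which $k$ and $F$ are part of the input, and a bound $B$, it is NP-hard to distinguish the case $\mathrm{OPT}\le B$ from the case that every $(k+e)$-schedule has stall time greater than $B$. Hence, unless P = NP, no polynomial-time algorithm always achieves stall time at most $\mathrm{OPT}$ with $e$ extra locations.*
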